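\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Two marginals are pretty good: a quantum de Finetti theorem\\
with mutual information in place of dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite quantum de Finetti theorems in trace norm lose a power of the local dimension, and for general states this is unavoidable. We show that the dimension can be replaced by the mutual information $I$ between two halves of the system. For every permutation-invariant state of $n$ systems and every $k\le n/4$, the marginal on $k$ systems is within $O(k(I+\sqrt I)/n)$ of a mixture of iid states, with a universal constant. For $k\geq2$ this rate is optimal among dimension-free bounds whenever it is below one. For bosonic states, $I$ can be replaced by the relative entropy of entanglement between the halves. Quantum side information, counted as part of one half, is allowed at a square-root rate. Finally, the marginal on a quarter of the systems is within $\varepsilon$ of a mixture of almost-iid states with $O(I^2/\varepsilon^5)$ defects.
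\end{abstract}

\section{Introduction}
A correlated state is often compared with the product of its marginals. Schmitt, Jiang, Li and Renes~\cite{SJLR} proved that, for the Petz--R\'enyi divergence of order $\alpha\in(0,1)$ and all states $\rho_{AB}$ and $\tau_A$,
\begin{equation}\label{eq:source}
D_\alpha(\rho_{AB}\|\tau_A\otimes\rho_B)\le\frac1\alpha\min_{\sigma_B}D_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B).
\end{equation}
For two parties, then, the marginals are nearly optimal in every dimension. For many parties this fails. The equal mixture of $|0\rangle^{\otimes n}$ and $|1\rangle^{\otimes n}$ has divergence $(n-1)\log2$ from the product of its $n$ marginals, but only $\frac{\alpha}{1-\alpha}\log 2$ from $\proj0^{\otimes n}$.

The usual remedy for a permutation-invariant state $\rho$ on $A^{\otimes n}$ is to allow mixtures of iid states. With $\rho_k$ the marginal on $k$ systems, set
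\begin{equation}
\delta_k(\rho)=\inf_\mu\Big\|\rho_k-\int\sigma^{\otimes k}\,d\mu(\sigma)\Big\|_1 ,
\end{equation}
where $\mu$ ranges over probability measures on the states of $A$. The finite quantum de Finetti theorem~\cite{KR,CKMR} gives $\delta_k(\rho)=O(kd^2/n)$ for $d=\dim A$. Unlike Eq.~\eqref{eq:source}, this depends on the dimension, and it must, since antisymmetric states have $\delta_2\ge1$ for every $n$. We show that the error is nevertheless controlled, in every dimension, by a comparison with just \emph{two} marginals. The relevant quantity is the mutual information between the halves,
\begin{equation}
I(\rho)=D\big(\rho\,\big\|\,\rho_{\lfloor n/2\rfloor}\otimes\rho_{\lceil n/2\rceil}\big).
\end{equation}

The first main result, Theorem~\ref{thm:main}, states that every permutation-invariant $\rho$ satisfies
\begin{equation}\label{eq:main}
\delta_k(\rho)\le3000\,\frac kn\Big(I(\rho)+\sqrt{I(\rho)}\Big)\qquad(1\le k\le n/4).
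\end{equation}
Thus, for fixed $k$, de Finetti's theorem can fail only if the halves share an amount of information proportional to $n$. The rate is sharp. For $2\le k\le n/4$ and $I>0$, the supremum of $\delta_k(\rho)$ over all dimensions and all permutation-invariant $\rho$ with $I(\rho)\le I$ is
\[
\Theta\Big(\min\Big\{1,\frac kn\big(I+\sqrt I\big)\Big\}\Big).
\]
For bosonic states, $I(\rho)$ can be replaced by the relative entropy of entanglement between the halves. With side information attached to one half, the bound becomes $O(\sqrt{kI/n})$.

The second main result, Theorem~\ref{thm:almost}, describes a constant fraction of the systems at once. The marginal $\rho_{\lfloor n/4\rfloor}$ of a permutation-invariant state is within $O\big((I(\rho)^2/r)^{1/5}\big)$ of a mixture of almost-iid states with at most $r$ defects. This is a counterpart of Renner's representation theorem~\cite{Renner} (see also~\cite{MSR}) in which neither $n$ nor $d$ appears in the error. Its decay in $r$ is only polynomial.

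Both proofs have two steps. First, we average the square root of the product of the two marginals over permutations and square the result. By operator concavity, this does not increase the divergence from $\rho$. On canonical purifications, the average acts as a series of swap tests on a product vector. We show that the tests leave a mixture of states whose number of defects has an exponential moment. Second, we bound the exponential of a symmetrized witness by the exponential of the defect number. The Gibbs variational principle then transfers this bound to $\rho$.

The closest earlier work is that of Jeronimo and Wu~\cite{JW}, which builds on the product test of Harrow and Montanaro~\cite{HM}. They apply symmetric projections and swap tests to two \emph{exactly unentangled} blocks of $m$ systems. The output is within $\tilde O((k^3/m)^{1/4})$ of a mixture of pure iid states, in any dimension. The use of separability of the swap test in Lemma~\ref{lem:tests} comes from these works, and Remark~\ref{rem:dis} improves that error to $O(k/m)$. Other approaches reduce the role of the dimension by weakening the norm~\cite{BCY,LS} or by testing that the systems lie mostly in a finite-dimensional subspace~\cite{RC}. Jeronimo, Wu and Xu~\cite{JWX} obtain optimal dimension-dependent rates, and a dimension-free bound for bosons in Hilbert--Schmidt norm. The product-state approximations of Brand\~ao and Harrow~\cite{BH} improve when mutual information is small, but retain a power of $d$. Classically, alphabet-free bounds go back to~\cite{DF}, and bounds in terms of information quantities appear in~\cite{Austin,BGK}.

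\section{Preliminaries}
Hilbert spaces are finite-dimensional, except in Appendix~\ref{app}. Logarithms are natural, $\|\cdot\|$ is the vector or operator norm, and $\re X=(X+X^\dagger)/2$. For a state $\rho$ and an operator $\omega\ge0$, let
\[
D_\alpha(\rho\|\omega)=\frac1{\alpha-1}\log\tr[\rho^\alpha\omega^{1-\alpha}],
\]
with the usual support conventions. Its limit at $\alpha=1$ is the relative entropy $D$. Data processing holds for $\alpha\in(0,2]$~\cite{Petz}. Measuring in the eigenbasis of a Hermitian operator $Z$ and applying the classical Gibbs inequality gives
\begin{equation}\label{eq:gibbs}
\tr[\rho Z]\le D(\rho\|\omega)+\log\tr[\omega e^Z].
\end{equation}

A state on $A^{\otimes n}$ is \emph{bosonic} if it is supported on the symmetric subspace $\Sym^n(A)$. We write $E_R(\rho)$ for the minimum of $D(\rho\|\sigma)$ over states $\sigma$ that are separable between the two halves. Clearly $E_R(\rho)\le I(\rho)$.

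Let $\cK=A\otimes\bar A$. Here $\bar A$ is a copy of $A$, except in statements about bosons, where it is one-dimensional. When $\bar A$ is a copy of $A$, an operator $X$ on $A^{\otimes n}$ corresponds to a vector $|X\rangle\in\cK^{\otimes n}$ with $\tr_{\bar A^n}\proj X=XX^\dagger$. Conjugating $X$ by a permutation permutes the factors of $|X\rangle$.

For a unit vector $v\in\cK$, the \emph{defect number} on a collection of copies of $\cK$ is
\[
N_v=\sum_i\big(1-\proj v\big)_i .
\]
Throughout, $a=1/26$. We call an operator $\omega$ on $A^{\otimes m}$ \emph{admissible} if there are finitely many operators $\Omega_j\ge0$ supported on $\Sym^m(\cK)$ and unit vectors $v_j\in\cK$ with
\begin{equation}\label{eq:adm}
\omega=\sum_j\tr_{\bar A^m}\Omega_j,\qquad\sum_j\tr\big[\Omega_j\,e^{aN_{v_j}}\big]\le1 .
\end{equation}
The admissible operators form a convex set that contains $0$.

Finally, $\Pi$ is the projector onto $\Sym^2(\cK)$. It is proportional to the Haar average of $\proj g^{\otimes2}$, so by Carath\'eodory's theorem it is a finite positive combination of such operators. On $\cK^{\otimes\ell}\otimes\cK^{\otimes\ell}$ we pair the $i$th systems of the two blocks, and let $J=\sum_i(1-\Pi_i)$ count the antisymmetric pairs.

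\section{Petz--R\'enyi bound}
This section builds an admissible operator from the marginal on one half. The first two lemmas convert a bound on $J$ into a bound on the defect number.

\begin{lemma}\label{lem:pair}
For every unit vector $v\in\cK$, we have $e^{aN_v}\otimes e^{-2aN_v}\le e^{5aJ}$ on $\cK^{\otimes\ell}\otimes\cK^{\otimes\ell}$.
\end{lemma}
\begin{proof}
Both sides are tensor powers of positive operators, so we may take $\ell=1$. On $v\otimes v$ they agree. On $v^\perp\otimes v^\perp$ the left side is $e^{-a}$ and the right side is at least $1$. The rest of the space splits into invariant planes spanned by $z\otimes v$ and $v\otimes z$, where $z$ runs over an orthonormal basis of $v^\perp$. On each plane, the right side minus the left side is
\[
\begin{pmatrix}c_3-c_1&-c_3\\-c_3&c_3+c_2\end{pmatrix},
\qquad c_1=e^a-1,\quad c_2=1-e^{-2a},\quad c_3=\frac{e^{5a}-1}2 .
\]
The lower right entry is positive. The determinant is nonnegative exactly when $1/c_1-1/c_2\ge1/c_3$. This is equivalent to $\tanh(5a/2)\ge2\sinh a$, which holds for $a=1/26$.
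\end{proof}

\begin{lemma}\label{lem:centre}
Let $\eta,\eta'$ be permutation-invariant states on $\cK^{\otimes\ell}$ with one-system marginals $\eta_1,\eta_1'$. Let $v$ be a top eigenvector of $\bar\eta=(\eta_1+\eta_1')/2$. Then
\[
\tr[\eta\,e^{aN_v}]\,\tr[\eta'e^{aN_v}]\le\tr[(\eta\otimes\eta')\,2^J].
\]
\end{lemma}
\begin{proof}
Write $\av\cdot$ for expectations in $\eta\otimes\eta'$. We have $\av J=\frac\ell2(1-\tr[\eta_1\eta_1'])$ and $\langle v|\bar\eta|v\rangle\ge\tr\bar\eta^2\ge\tr[\eta_1\eta_1']$. Hence
\begin{equation}\label{eq:mean}
\tr[\eta N_v]+\tr[\eta'N_v]=2\ell\big(1-\langle v|\bar\eta|v\rangle\big)\le4\av J .
\end{equation}
Lemma~\ref{lem:pair} and Jensen's inequality give
\[
\tr[\eta\,e^{aN_v}]\le\frac{\av{e^{5aJ}}}{\tr[\eta'e^{-2aN_v}]}\le\av{e^{5aJ}}\,e^{2a\tr[\eta'N_v]} .
\]
Multiply this by the same bound with $\eta$ and $\eta'$ exchanged. By Eq.~\eqref{eq:mean} and Jensen's inequality again, the product is at most
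\[
\av{e^{5aJ}}^2e^{8a\av J}\le\av{e^{18aJ}}^{10/18}\av{e^{18aJ}}^{8/18}\le\av{2^J},
\]
because $18a<\log2$.
\end{proof}

Now let $m=2\ell$ and consider two blocks of $m$ systems, grouped into $m$ pairs. Let $P$ project the $m$ systems of the last $\ell$ pairs onto $\Sym^m(\cK)$. Put $Q=\Pi^{\otimes\ell}\otimes P$, where $\Pi^{\otimes\ell}$ acts on the first $\ell$ pairs. We write $\tr'$ for the partial trace over those first $\ell$ pairs.

\begin{lemma}\label{lem:tests}
Let $\psi,\psi'$ be pure states supported on $\Sym^m(\cK)$. Then $\tr_{\bar A^m}\tr'[Q(\psi\otimes\psi')Q]$ is admissible.
\end{lemma}
\begin{proof}
Since $\Pi$ is a finite positive combination of product projectors,
\[
\tr'\big[\Pi^{\otimes\ell}(\psi\otimes\psi')\big]=\sum_j\mu_j\,\eta_j\otimes\eta_j'
\]
for weights $\mu_j>0$ and states $\eta_j,\eta_j'$ supported on $\Sym^\ell(\cK)$. Set $\Omega_j=\mu_jP(\eta_j\otimes\eta_j')P$, and take $v_j$ from Lemma~\ref{lem:centre}. The projector $P$ commutes with $N_{v_j}$, so
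\begin{equation}\label{eq:tail}
\sum_j\tr[\Omega_je^{aN_{v_j}}]\le\sum_j\mu_j\tr[(\eta_j\otimes\eta_j')2^J]
=\tr\big[(\psi\otimes\psi')(\Pi^{\otimes\ell}\otimes2^J)\big].
\end{equation}
To bound the right side, measure $\{\Pi,1-\Pi\}$ on all $2\ell$ pairs of $\psi\otimes\psi'$. Given that exactly $i$ pairs are antisymmetric, their positions form a uniformly random $i$-subset, by symmetry. This subset avoids the first $\ell$ pairs with probability $\binom\ell i/\binom{2\ell}i\le2^{-i}$. Hence the right side of Eq.~\eqref{eq:tail} is at most $1$.
\end{proof}

A small relative entropy between mixed states does not give a small relative entropy between their purifications. The next theorem avoids this problem by purifying only the second argument.

\begin{theorem}\label{thm:petz}
Let $m$ be even and let $\rho$ be a permutation-invariant state on $A^{\otimes2m}$. There is an admissible operator $\omega$ on $A^{\otimes m}$, depending only on $\rho_m$, such that
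\begin{equation}\label{eq:petz}
D_\alpha(\rho_m\|\omega)\le D_\alpha(\rho\|\rho_m\otimes\rho_m)\qquad\text{for all }\alpha\in[\tfrac12,1].
\end{equation}
If $\rho$ is bosonic, there is also an admissible $\omega$ with one-dimensional $\bar A$ and $D(\rho_m\|\omega)\le E_R(\rho)$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the group generated by the swaps within the first $\ell=m/2$ pairs and by all permutations of the other $m$ systems. The average of $\Gamma$ acting on $\cK^{\otimes2m}$ is $Q$. Put $\sigma=\rho_m\otimes\rho_m$ and
\[
X=\E_{\pi\in\Gamma}\,\pi\sqrt\sigma\,\pi^\dagger,\qquad\omega=\tr'X^2 .
\]
Then $|X\rangle=Q\big(|\sqrt{\rho_m}\rangle\otimes|\sqrt{\rho_m}\rangle\big)$, and $|\sqrt{\rho_m}\rangle$ is a unit vector in $\Sym^m(\cK)$. So $\omega$ is admissible by Lemma~\ref{lem:tests}.

For $\alpha\in[\frac12,1)$ the function $x\mapsto x^{2-2\alpha}$ is operator concave. As $\rho$ commutes with every $\pi$,
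\[
\tr\big[\rho^\alpha(X^2)^{1-\alpha}\big]\ge\E_\pi\tr\big[\rho^\alpha\pi\sigma^{1-\alpha}\pi^\dagger\big]=\tr[\rho^\alpha\sigma^{1-\alpha}].
\]
Thus $D_\alpha(\rho\|X^2)\le D_\alpha(\rho\|\sigma)$. Data processing under $\tr'$ proves Eq.~\eqref{eq:petz} for $\alpha<1$, and the case $\alpha=1$ follows by taking the limit.

Now let $\rho$ be bosonic and let $\sigma$ be a separable state attaining $E_R(\rho)$. If a projector $T$ satisfies $T\rho=\rho$, then pinching by $\{T,1-T\}$ gives $D(\rho\|T\sigma T)\le D(\rho\|\sigma)$. Apply this first to the projector onto $\Sym^m(A)\otimes\Sym^m(A)$. It turns $\sigma$ into a subnormalized mixture of states $\psi\otimes\psi'$ as in Lemma~\ref{lem:tests}. Apply it next to $Q$, and then take $\tr'$. The resulting operator is admissible by Lemma~\ref{lem:tests} and convexity.
\end{proof}

\begin{remark}
For $\alpha\in[\frac12,1)$, two applications of Eq.~\eqref{eq:source} bound the right side of Eq.~\eqref{eq:petz} by $\alpha^{-2}\min_{\sigma,\tau}D_\alpha(\rho\|\sigma\otimes\tau)$, where $\sigma,\tau$ are states of the halves. In particular, $D_\alpha(\rho_m\|\omega)\le\alpha^{-2}\min_\sigma D_\alpha(\rho\|\sigma^{\otimes2m})$. So the explicit operator $\omega$ loses a factor that is independent of the number of systems. Only $\alpha=1$ is used below.
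\end{remark}

\section{Trace-norm bound}
We turn Theorem~\ref{thm:petz} into trace-norm estimates by duality. For a compact convex set $\mathcal C$ of states, the minimax theorem gives
\begin{equation}\label{eq:dual}
\min_{\sigma\in\mathcal C}\|\rho-\sigma\|_1=\max_{W=W^\dagger,\ \|W\|\le1}\Big(\tr[\rho W]-\max_{\sigma\in\mathcal C}\tr[\sigma W]\Big).
\end{equation}
If $\rho$ and all elements of $\mathcal C$ are permutation invariant, then $W$ may be taken permutation invariant too.

We allow an additional system $E$, on which permutations act trivially. Operators on copies of $A$ are extended by the identity to copies of $\cK$. Given a permutation-invariant $W$ on $E\otimes A^{\otimes k}$, define
\begin{equation}\label{eq:H}
H=\E_R\,W_R\quad\text{on }E\otimes A^{\otimes m}.
\end{equation}
Here $R$ is a uniformly random $k$-subset of $\{1,\dots,m\}$, and $W_R$ acts on $E$ and the systems in $R$. When $v$ is fixed, we write $N=N_v=N_R+N_{R^c}$ to count the defects inside and outside $R$.

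The following lemma uses exponential weights in the manner of Combes and Thomas~\cite{CT}.

\begin{lemma}\label{lem:transfer}
Let $H$ be a permutation-invariant Hermitian operator on $E\otimes A^{\otimes m}$. Let $c\in\mathbb R$, $b>0$, and let $f$ be a real function with $f(i)\le ai$ for all integers $i\ge0$. Suppose that for all unit vectors $v\in\cK$ and all $t\in[0,1]$, the operator $L=f(N_v)$ satisfies
\[
\re\big(e^{-tL/2}He^{tL/2}\big)\le c+bL\qquad\text{on }E\otimes\Sym^m(\cK).
\]
Then $\tr[\rho H]\le c+b\,D(\rho\|\rho_E\otimes\omega)$ for every state $\rho$ on $E\otimes A^{\otimes m}$ and every admissible $\omega$.
\end{lemma}
\begin{proof}
Work on $E\otimes\Sym^m(\cK)$, which is invariant under $H$ and $L$. Let $Z=(H-c)/b$, and for any vector $x$ put $x_t=e^{-tL/2}e^{tZ/2}x$. Then
\[
\frac d{dt}\|x_t\|^2=\big\langle x_t\big|\re\big(e^{-tL/2}Ze^{tL/2}\big)-L\big|x_t\big\rangle\le0 .
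\]
So $\|e^{-L/2}e^{Z/2}\|\le1$, which gives $e^Z\le e^L\le e^{aN_v}$. This holds for every $v$, and Eq.~\eqref{eq:adm} yields $\tr[(\rho_E\otimes\omega)e^Z]\le1$. Now apply Eq.~\eqref{eq:gibbs}.
\end{proof}

\subsection{Trace-norm bound for mixtures of iid states}
The next estimate is responsible for the linear rate in Eq.~\eqref{eq:main}. The terms of $W$ that create a single defect would give only a square-root rate. Without side information they can be absorbed, because they are small wherever $W$ is close to its maximum over iid states.

\begin{lemma}\label{lem:witness}
Let $1\le k\le m/2$, $p=k/m$ and $q=\lfloor1/(2p)\rfloor$. Let $W$ be Hermitian and permutation invariant with $\|W\|\le1$, and define $H$ by Eq.~\eqref{eq:H}. Let $h$ be the largest expectation of $W$ in a unit vector of the form $e\otimes u^{\otimes k}$, with $e\in E$ and $u\in\cK$. Fix a unit vector $v$ and put $M=\min\{N_v,q\}$. Then, for $s\in[0,a/2]$ and $\kappa\in(0,1]$,
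\[
\re\big(e^{-sM}He^{sM}\big)\le h+2\gamma\kappa+\frac{31p}\kappa M ,
\]
where $\gamma=p$ if $\dim E=1$, and $\gamma=1$ otherwise.
\end{lemma}
\begin{proof}
Put $G=W-h$, so that $\|G\|\le2$. On $k$ systems, let $P_0$ and $P_1$ project onto zero defects and one defect. By the definition of $h$, we have $P_0GP_0\le0$.

\emph{Step 1: single defects.} Suppose $\dim E=1$, and write $P_0GP_0=-gP_0$ with $g\ge0$. We claim that
\begin{equation}\label{eq:glaeser}
\beta:=\|P_1GP_0\|\le\sqrt{3g}.
\end{equation}
This is an instance of Glaeser's inequality~\cite{Glaeser}. We may assume $\beta>0$. By symmetry,
\[
P_1Gv^{\otimes k}=\frac\beta{\sqrt k}\sum_{i=1}^kv^{\otimes(i-1)}\otimes z\otimes v^{\otimes(k-i)}
\]
for a unit vector $z\perp v$. Let $U(t)=(v\cos t+z\sin t)^{\otimes k}$ and $\phi(t)=\langle U(t)|W|U(t)\rangle-h$. Then $\phi\le0$, $\phi(0)=-g$ and $\phi'(0)=2\sqrt k\beta$. Also $\|U'\|^2=k$ and $\|U''\|^2=k^2+2k(k-1)$, so $|\phi''|\le2k+2\sqrt3k\le6k$. Taylor's theorem gives $0\ge-g+2\sqrt k\beta t-3kt^2$. The choice $t=\beta/(3\sqrt k)$ proves Eq.~\eqref{eq:glaeser}.

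\emph{Step 2: a fixed set $R$.} Let $x\in E\otimes\cK^{\otimes m}$ be a unit vector, and write $\av\cdot$ for expectations in $x$. Decompose $x=\sum_jx_j$ according to $N_{R^c}=j$. Both $G_R$ and $M$ preserve these sectors, so
\[
\re\av{e^{-sM}G_Re^{sM}}=\sum_jT_j,\qquad T_j=\re\langle x_j|e^{-sM}G_Re^{sM}|x_j\rangle .
\]
If $j\ge q$, then $M=q$ on the sector. Since $1/q\le4p$,
\begin{equation}\label{eq:high}
\sum_{j\ge q}T_j\le2\sum_{j\ge q}\|x_j\|^2\le\frac2q\av M\le8p\av M .
\end{equation}
If $j<q$, then $T_j=\re\langle e^{-Y}x_j|G_R|e^Yx_j\rangle$ with $Y=s(M-j)$, and $0\le Y\le aN_R/2$ on the sector. Define
\[
y_{j,0}=\big\|\ind[N_R=0]\,x_j\big\|,\qquad
y_{j,i}=\big\|\ind[N_R\ge i]\,e^{aN_R/2}x_j\big\|\quad(i=1,2).
\]
Splitting both vectors according to $N_R=0$ or $N_R\ge1$ gives
\begin{equation}\label{eq:withE}
T_j\le4y_{j,0}y_{j,1}+2y_{j,1}^2\le2\kappa y_{j,0}^2+\frac4\kappa y_{j,1}^2 .
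\end{equation}
If $\dim E=1$, we also separate $N_R=1$ in the cross terms and use Eq.~\eqref{eq:glaeser}:
\begin{align}
T_j&\le-gy_{j,0}^2+2\sqrt{3g}\,y_{j,0}y_{j,1}+4y_{j,0}y_{j,2}+2y_{j,1}^2\nonumber\\
&\le5y_{j,1}^2+2\kappa p(j+1)y_{j,0}^2+\frac2\kappa\,\frac{y_{j,2}^2}{p(j+1)} .\label{eq:noE}
\end{align}
Note that $\sum_{j<q}y_{j,0}^2\le1$ and $\sum_{j<q}(j+1)y_{j,0}^2\le1+\av M$.

\emph{Step 3: averaging over $R$.} We claim that
\begin{equation}\label{eq:averages}
\E_R\sum_{j<q}y_{j,1}^2\le3p\av M,\qquad
\E_R\sum_{j<q}\frac{y_{j,2}^2}{p(j+1)}\le3p\av M .
\end{equation}
All operators involved are functions of the commuting projectors $(1-\proj v)_i$. So it suffices to consider a fixed set of $N$ defective positions. The probability that $R$ contains exactly $l$ of them is at most $\binom Nlp^l$. If $l\ge1$ and $j=N-l<q$, then $j+1\le M$ and $\binom Nl=\binom{j+l}l\le(j+1)^l$. The two left sides are therefore at most
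\[
\sum_{l\ge1}(e^apM)^l\qquad\text{and}\qquad e^a\sum_{l\ge2}(e^apM)^{l-1}.
\]
Both are at most $3pM$, because $pM\le\frac12$ and $e^a\le1.04$.

For $\dim E=1$, Eqs.~\eqref{eq:high}, \eqref{eq:noE} and \eqref{eq:averages} give
\[
\re\av{e^{-sM}He^{sM}}-h\le2\kappa p+\Big(8+15+2\kappa+\frac6\kappa\Big)p\av M\le2\kappa p+\frac{31p}\kappa\av M .
\]
For general $E$, Eq.~\eqref{eq:withE} gives the bound $2\kappa+(8+12/\kappa)p\av M$ instead.
\end{proof}

Let $\mathcal D_k$ be the convex hull of the states $\tau_E\otimes(\tr_{\bar A}\proj u)^{\otimes k}$, where $\tau_E$ is a state and $u\in\cK$ is a unit vector.

\begin{lemma}\label{lem:distance}
Let $\rho$ be a permutation-invariant state on $E\otimes A^{\otimes m}$, let $\omega$ be admissible, and put $\Delta=D(\rho\|\rho_E\otimes\omega)$. For $1\le k\le m/2$ and $p=k/m$,
\[
\min_{\sigma\in\mathcal D_k}\|\rho_{EA^k}-\sigma\|_1\le
\begin{cases}
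p\,\big(806\Delta+81\sqrt\Delta\big)&\text{if }\dim E=1,\\
81\sqrt{p\Delta}&\text{in general.}
\end{cases}
\]
\end{lemma}
\begin{proof}
Take an optimal permutation-invariant $W$ in Eq.~\eqref{eq:dual}. The distance equals $\tr[\rho H]-h$, with $h$ as in Lemma~\ref{lem:witness}. By that lemma, Lemma~\ref{lem:transfer} applies with $f(i)=a\min\{i,q\}$, $c=h+2\gamma\kappa$ and $b=31p/(a\kappa)$. Hence the distance is at most
\[
2\gamma\kappa+\frac{806\,p\Delta}\kappa\qquad\text{for every }\kappa\in(0,1].
\]
If $\Delta=0$, let $\kappa\to0$. Otherwise, for $\dim E=1$ choose $\kappa=\min\{1,20\sqrt\Delta\}$. For general $E$ choose $\kappa=20\sqrt{p\Delta}$. If this exceeds $1$, the claim is trivial because the distance is at most $2$.
\end{proof}

Together with Theorem~\ref{thm:petz}, this yields the de Finetti theorem.

\begin{theorem}\label{thm:main}
Let $1\le k\le n/4$, and let $A$ and $E$ have arbitrary finite dimension.
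\begin{enumerate}
\item[(i)] Every permutation-invariant state $\rho$ on $A^{\otimes n}$ satisfies
\[
\delta_k(\rho)\le3000\,\frac kn\Big(I(\rho)+\sqrt{I(\rho)}\Big).
\]
\item[(ii)] If $\rho$ is bosonic, the same bound holds with $E_R(\rho)$ in place of $I(\rho)$, and with a measure supported on pure states.
\item[(iii)] Let $\rho$ be a state on $E\otimes A^{\otimes n}$ that is invariant under permutations of the copies of $A$. Put $I_E=I(EA^{\lfloor n/2\rfloor}:A^{\lceil n/2\rceil})_\rho$. Then some probability measure $\mu$ on pairs of states satisfies
\[
\Big\|\rho_{EA^k}-\int\tau_E\otimes\sigma^{\otimes k}\,d\mu(\tau,\sigma)\Big\|_1\le220\sqrt{\frac{kI_E}n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=2\lfloor n/4\rfloor$, and discard at most three systems so that each half has $m$ systems. This increases none of $I$, $E_R$ and $I_E$. We have $k\le m/2$ and $p=k/m\le7k/(2n)$.

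For (i), Theorem~\ref{thm:petz} provides an admissible $\omega$ with $D(\rho_m\|\omega)\le I(\rho)$. Apply Lemma~\ref{lem:distance} to $\rho_m$, and note that $806\cdot\frac72<3000$. For (ii), use the bosonic part of Theorem~\ref{thm:petz} in the same way. There $\bar A$ is one-dimensional, so $\mathcal D_k$ consists of mixtures of pure iid states.

For (iii), take $\omega$ as in (i) for the marginal on the copies of $A$. Then
\[
D(\rho_{EA^m}\|\rho_E\otimes\omega)=I(E:A^m)_\rho+D(\rho_{A^m}\|\omega)\le2I_E .
\]
Lemma~\ref{lem:distance} gives the claim, since $81\sqrt7<220$.
\end{proof}

\begin{remark}[Fixed and infinite dimension]
The vector $|\sqrt\rho\rangle$ lies in $\Sym^n(\cK)$, so
\[
I(\rho)\le2\log\dim\Sym^{\lfloor n/2\rfloor}(\cK)\le2d^2\log(n+1).
\]
Part (i) therefore recovers the bound of~\cite{CKMR} up to a logarithm. It does not improve the worst case in fixed dimension. It does extend to separable Hilbert spaces, as shown in Appendix~\ref{app}.
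\end{remark}

\begin{remark}[Tightness of the de Finetti bound]\label{rem:tight}
For all $2\le k\le n$ and $I>0$, there is a finite-dimensional permutation-invariant state $\rho$ of $n$ systems with $I(\rho)\le I$ and
\[
\delta_k(\rho)\ge\frac1{300}\min\Big\{1,\frac kn\big(I+\sqrt I\big)\Big\}.
\]
\end{remark}
\begin{proof}
Among the $k$ systems, choose two disjoint groups of size $l=\lfloor k/2\rfloor\ge k/3$. In each case below we find $W$ with $\|W\|\le1$ whose expectation is nonnegative in every iid state. Then $\delta_k(\rho)\ge-\tr[\rho_kW]$.

\emph{The case $I\le2$.} Let $\theta=\sqrt{I/2}$, and consider the distribution on $\{\pm1\}^n$ given by
\[
\rho(x)=\frac{2^{-n}}z\Big(1+\theta\cos\frac{x_1+\dots+x_n}{\sqrt n}\Big),\qquad z=1+\theta\cos^n(n^{-1/2})\in[1,2].
\]
Its mutual information is at most its relative entropy to the uniform distribution. This in turn is at most the $\chi^2$-divergence, which is at most $\theta^2\le I$.

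Let $S,S'$ be the sums over the two groups, and let $W=\sgn(S)\sgn(S')$. In an iid state the expectation of $W$ is a square. With $\E$ denoting the uniform average,
\[
\tr[\rho_kW]=-\frac\theta z\,\cos^{n-2l}(n^{-1/2})\Big(\E\sin\frac{|S|}{\sqrt n}\Big)^2 .
\]
From $\E S^2=l$ and $\E S^4\le3l^2$, H\"older's inequality gives $\E|S|\ge\sqrt{l/3}$ and $\E|S|^3\le\sqrt3\,l^{3/2}$. Using $\sin y\ge y-y^3/6$ and $l\le n/2$, we get $\E\sin(|S|/\sqrt n)\ge0.43\sqrt{l/n}$. The power of the cosine is at least $(1-\frac1{2n})^n\ge\frac12$. Hence $\delta_k(\rho)\ge\theta k/(70n)$, which suffices because $I+\sqrt I\le(2+\sqrt2)\theta$.

\emph{The case $I>2$.} Let $A=\mathbb C|0\rangle\oplus\mathbb C^d$ with $d=2n$. Define a state $\tau$ as follows. Each system is occupied independently with probability $1/k$. Empty systems are in the state $|0\rangle$, and the occupied ones are maximally mixed on their antisymmetric subspace over $\mathbb C^d$. Let $u,u'$ count the occupied systems in the two halves. The occupation patterns of the halves are independent, so
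\[
I(\tau)=\E\log\frac{\binom du\binom d{u'}}{\binom d{u+u'}}
=\E\log\frac{\binom{u+u'}u\binom d{u'}}{\binom{d-u}{u'}}\le\E\,(u+2u')\log2\le\frac{2n}k .
\]
Set $t=\min\{1,kI/(4n)\}$ and $\rho=t\tau+(1-t)\proj0^{\otimes n}$. Giving the label of the mixture to one half shows that $I(\rho)\le tI(\tau)+\log2\le I$.

Let $\mathcal N$ be the following trace-nonincreasing operation on a group. It measures the occupation pattern, accepts if exactly one system is occupied, and outputs that system. Let $W=(\mathcal N\otimes\mathcal N)^\dagger(F)$, where $F$ is the swap. Its expectation in $\sigma^{\otimes k}$ is $\tr[\mathcal N(\sigma^{\otimes l})^2]\ge0$. Any two occupied systems of $\tau$ are antisymmetric, so
\[
\tr[\rho_kW]=-t\Big(\frac lk\Big(1-\frac1k\Big)^{l-1}\Big)^2\le-\frac t{36}.
\]
This suffices because $I+\sqrt I\le2I$.
\end{proof}

\begin{remark}[Side information rules out a linear rate]
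Let $E=A=\mathbb C^{d+1}$ with $d=16n$. For $1\le x\le d$, let $|w_x^j\rangle\in A^{\otimes j}$ be the uniform superposition of the strings with one letter $x$ and $j-1$ zeros. Put $\Phi_j=d^{-1/2}\sum_x|x\rangle_E|w_x^j\rangle$.

The pure state $(|0\rangle_E|0^n\rangle+\Phi_n)/\sqrt2$ has $I_E\le2\log(d+1)$. In this state, $W=|0\rangle_E|0^k\rangle\langle\Phi_k|+\mathrm{h.c.}$ has expectation $\sqrt{k/n}$. In any state that is separable between $E$ and $A^k$, its expectation is at most $2/\sqrt d$. So the distance in (iii) can be at least $\frac12\sqrt{k/n}$ while $I_E=O(\log n)$.
\end{remark}

\begin{remark}[Part (ii) needs bosonic symmetry]
There is a three-qubit state $\tau$ that is separable across each cut but not fully separable~\cite{UPB}. Let every triple of $n$ labelled parties share a copy of $\tau$, let each party store its label, and permute the parties uniformly at random. The resulting state is permutation invariant and has $E_R=0$.

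Consider the channel that reads the labels of three systems and outputs their common copy in label order, or a fixed product state if two labels coincide. It maps $\rho_3$ to $\tau$ and preserves full separability. Hence $\delta_3$ is bounded below by a positive constant for all $n\geq3$.
\end{remark}

\begin{remark}[Disentanglers]\label{rem:dis}
Let $m\ge2k$ be even and let $\bar A$ be one-dimensional. Consider the following channel on two blocks of $m$ systems. It tests whether each block lies in its symmetric subspace, and then tests $Q$. On success it outputs $k$ of the systems on which $P$ acts, and otherwise it outputs $\proj0^{\otimes k}$. It maps $\proj u^{\otimes2m}$ to $\proj u^{\otimes k}$.

For a separable input, the successful branch is the marginal of an admissible operator $\omega$, by Lemma~\ref{lem:tests}. If $z=\tr\omega>0$, apply Lemma~\ref{lem:distance} to the state $\omega/z$, for which $\Delta=\log(1/z)$. The output is then within
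\[
\frac km\,z\Big(806\log\frac1z+81\sqrt{\log\frac1z}\Big)\le340\,\frac km
\]
of a mixture of pure iid states. This improves the error $\tilde O((k^3/m)^{1/4})$ in~\cite[Theorem~1.2]{JW}.
\end{remark}

\subsection{Trace-norm bound for mixtures of almost-iid states}
By Remark~\ref{rem:tight}, mixtures of iid states need not describe a constant fraction of the systems accurately, even when $I(\rho)$ is bounded. A bounded number of defects repairs this.

Following~\cite{Renner}, a state on $A^{\otimes\ell}$ is \emph{almost-iid with at most $r$ defects} if it has a purification in $\Sym^\ell(\cK)$ that lies in the spectral subspace $\{N_v\le r\}$ for some unit vector $v$. Let $\mathcal A_r$ be the convex hull of these states. It is a compact set of permutation-invariant states.

\begin{lemma}\label{lem:sqrt}
There is a universal constant $C_0$ with the following property. Let $m=2k$, let $W$ be Hermitian and permutation invariant with $\|W\|\le1$, and define $H$ by Eq.~\eqref{eq:H}. Then, for all unit vectors $v$ and all $s\in[0,1]$,
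\[
\re\big(e^{-s\sqrt{N_v}}He^{s\sqrt{N_v}}\big)\le H+C_0s^2 .
\]
\end{lemma}
\begin{proof}
Since $N_{R^c}$ commutes with $W_R$ and with $N$,
\[
e^{-s\sqrt N}W_Re^{s\sqrt N}=e^{-Y}W_Re^Y,\qquad Y=s\big(\sqrt N-\sqrt{2N_{R^c}}\big).
\]
For a unit vector $x$, put $x_+=\cosh(Y)x$ and $x_-=\sinh(Y)x$. Then
\begin{align}
\re\langle x|e^{-Y}W_Re^Y|x\rangle&=\langle x_+|W_R|x_+\rangle-\langle x_-|W_R|x_-\rangle\nonumber\\
&\le\langle x|W_R|x\rangle+2\|x_+-x\|+\|x_+-x\|^2+\|x_-\|^2 .\label{eq:cosh}
\end{align}
Fix a set of $N$ defective positions. If $N=0$, then $Y=0$. Otherwise $|Y|\le s|N-2N_{R^c}|/\sqrt N$. The variable $N_{R^c}$ is hypergeometric with mean $N/2$, so Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} gives
\[
\Pr_R\big[\,|N-2N_{R^c}|\ge y\sqrt N\,\big]\le2e^{-y^2/2}\qquad(y\ge0).
\]
Combine this with $|\sinh Y|\le|Y|e^{|Y|}$ and $\cosh Y-1\le Y^2e^{|Y|}$. We obtain $\E_R\sinh^2Y=O(s^2)$ and $\E_R(\cosh Y-1)^2=O(s^4)$, with universal constants.

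The operator $Y$ is diagonal in the defect patterns. Hence $\E_R\|x_-\|^2=O(s^2)$ and $\E_R\|x_+-x\|^2=O(s^4)$ for every unit vector $x$. Averaging Eq.~\eqref{eq:cosh} over $R$ and using the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:almost}
There is a universal constant $C$ such that, for all $n\ge4$, all $r>0$ and every finite-dimensional permutation-invariant state $\rho$ on $A^{\otimes n}$,
\[
\min_{\sigma\in\mathcal A_r}\big\|\rho_{\lfloor n/4\rfloor}-\sigma\big\|_1\le C\Big(\frac{I(\rho)^2}r\Big)^{1/5}.
\]
\end{theorem}
\begin{proof}
Let $\ell=\lfloor n/4\rfloor$ and $m=2\ell$. As before, Theorem~\ref{thm:petz} gives an admissible $\omega$ with $D(\rho_m\|\omega)\le I(\rho)$. Take an optimal permutation-invariant $W$ in Eq.~\eqref{eq:dual} for $\mathcal C=\mathcal A_r$, and let $h=\max_{\sigma\in\mathcal A_r}\tr[\sigma W]$. The distance equals $\tr[\rho_mH]-h$.

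Fix $v$, a unit vector $x\in\Sym^m(\cK)$ and $\theta\in(0,a]$. The marginal of $x$ on $R$ is bosonic. Its weight on $\{N_R>r\}$ is some $\varepsilon\le\av{\sqrt N}/\sqrt r$. If $\varepsilon<1$, projecting onto $\{N_R\le r\}$ and normalizing moves this marginal by at most $2\sqrt\varepsilon$ in trace norm. Tracing out $\bar A^\ell$ then gives an element of $\mathcal A_r$. Therefore
\[
\av H\le h+2\sqrt\varepsilon\le h+\theta^2+\frac{\av{\sqrt N}}{\theta^2\sqrt r},
\]
and this also holds trivially if $\varepsilon=1$.

Together with Lemma~\ref{lem:sqrt}, this verifies the hypothesis of Lemma~\ref{lem:transfer} for
\[
f(i)=\theta\sqrt i,\qquad c=h+(C_0+1)\theta^2,\qquad b=\frac1{\theta^3\sqrt r}.
\]
So the distance is at most $(C_0+1)\theta^2+I(\rho)/(\theta^3\sqrt r)$. Choose $\theta=(I(\rho)^2/r)^{1/10}$, or let $\theta\to0$ if $I(\rho)=0$. If this choice exceeds $a$, the theorem holds trivially with $C\ge2/a^2$.
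\end{proof}

\begin{remark}
We do not claim that Theorem~\ref{thm:almost} is tight. In particular, we do not know whether $O(I(\rho))$ defects suffice for a fixed small error.
\end{remark}

\section{AI Statement}
The results and text of this note were produced by an AI system. The proofs have not been independently verified by a human reader.

\appendix
\section{Infinite-dimensional systems}\label{app}
Theorem~\ref{thm:main}(i) remains true when $A$ is a separable Hilbert space. Let $P_d$ project onto the first $d$ vectors of an orthonormal basis $|0\rangle,|1\rangle,\dots$, and define the channel
\[
\Lambda_d(X)=P_dXP_d+\tr[(1-P_d)X]\,\proj0 .
\]
The state $\rho^{(d)}=\Lambda_d^{\otimes n}(\rho)$ is finite-dimensional and permutation invariant. By data processing, $I(\rho^{(d)})\le I(\rho)$. Hence
\[
\delta_k(\rho)\le\big\|\rho_k-\rho_k^{(d)}\big\|_1+3000\,\frac kn\Big(I(\rho)+\sqrt{I(\rho)}\Big).
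\]
The first term tends to zero as $d\to\infty$, because $\tr[\rho_kP_d^{\otimes k}]\to1$.

\end{document}
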